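# Robust anti-windup control of stable plants: an exact solvability test for smooth convex input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an uncertain stable multi-input multi-output plant can track every feasible constant reference, with its input confined to a smooth convex body. The uncertainty consists of a compact set $\mathcal M$ of (incremental) DC-gains and an unknown output offset, and the design must tolerate small perturbations of $\mathcal M$. The criterion is that the matrices in $\mathcal M$ be square and invertible, and that no convex combination of their *inverses* be singular. If it holds, a low-gain projected PI controller, with a static nonlinearity before the integrator, gives exponential tracking for the uniformly exponentially stable nonlinear plants in the class, from any initial state near a steady state. If it fails, then already for linear plants every time-invariant finite-dimensional controller fails, provided that it stabilizes an equilibrium or has a compact convex state space. So does every causal controller that must come to rest under convergent disturbances, with a residual error that vanishes with the infeasibility. As an application, we compute the exact tolerable model error in any norm. With three or more inputs, the constraint reduces this margin unless the norm comes from an inner product.

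## 1. Introduction

For a stable linear plant and constant references, the solvability of the *regulator problem* can be read from one matrix. If the DC-gain is onto, then a low-gain integral controller solves the problem, and otherwise no robust controller does (Davison (1976), Morari (1985)).

For stable nonlinear plants, Desoer and Lin (1985) showed that low-gain integral control works if the steady-state input-output map is strongly monotone. Simpson-Porco (2021) weakened this to contraction of the reduced dynamics in an arbitrary norm.

Input constraints bring *windup*, for which many remedies exist, see Tarbouriech and Turner (2009) and, for low-gain integral control, Guiver et al. (2017). The work closest to ours is Lorenzetti and Weiss (2022). They keep the integrator state in a convex set using projected dynamical systems (PDS), and they prove tracking of feasible references when the steady-state map, composed with a static block $\mathcal N$, is strongly monotone. Simpson-Porco (2022) has a discrete-time counterpart, and Vanspranghe et al. (2025) treat impedance passive systems. These three results give sufficient conditions for one architecture, and each rests on monotonicity in an inner product. They leave open whether monotonicity is needed, whether contraction could replace it, and whether another anti-windup scheme could succeed where projection fails.

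We answer these questions by finding the constrained analogue of Davison's test. Let $\mathcal M$ be a compact set of possible DC-gains, and let the input be confined to a smooth convex body. We show that robust tracking of all feasible references is possible exactly when

$$\text{every matrix in }\ \operatorname{conv}\{M^{-1}\mid M\in\mathcal M\}\ \text{ is invertible.}$$

The precise statement is Theorem 4.5. Sufficiency holds for stable nonlinear plants and for any compact convex constraint. It uses a projected integrator preceded by a nonlinear map of the error, and it covers families that no block $\mathcal N$ can make monotone. Necessity holds for time-invariant controllers of any finite order, possibly discontinuous, that stabilize an equilibrium or have a compact convex state space. It also holds for arbitrary causal controllers that settle in the sense of Definition 3.2. Thus, whenever any of these controllers solves the problem, a projected PI controller tracks all feasible references as well.

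For model errors bounded in a norm, the resulting margin is the reciprocal of a projection constant of that norm. It follows that, in dimension three or more, contraction in a given norm guarantees solvability only if the norm comes from an inner product.

Several ideas are borrowed. Our error map comes from a separation argument like the one in the inverse function theorem of Clarke (1976). The persistence of stable equilibria is the idea behind the necessary conditions of Brockett (1983) and Ryan (1994). Hiding a solution in one of many nearly orthogonal directions, as in Sect. 5.3, is a standard device for oracle lower bounds, in the tradition of Nemirovski and Yudin (1983). Convergence of constrained predictive controllers to wrong targets, for unreachable set-points, was observed by Shead et al. (2008). Adaptive controllers for unknown linear plants with input constraints go back to Miller and Davison (1993). We know of no earlier criterion that is both necessary and sufficient for the problem considered here.

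Sect. 2 collects the results that we quote, and Sect. 3 describes the plants and the controllers. Sect. 4 contains the solvability theorem, which Sect. 5 applies to robustness margins. The longer proofs are in the appendices.

## 2. Background on PDS theory and set-valued maps

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has exactly one outward unit normal. For a closed convex set $X$, $P_X$ is the nearest-point projection, and

$$N_X(z)=\{\gamma\mid\langle\gamma,z'-z\rangle\le0\ \ \forall z'\in X\}$$

is the normal cone at $z\in X$. Thus $\gamma\in N_X(z)$ if and only if $P_X(z+\gamma)=z$. We denote by $\Pi_X(z,w)$ the projection of $w$ onto the tangent cone at $z$. It satisfies

$$\Pi_X(z,w)=w-\gamma,\qquad \gamma\in N_X(z),\qquad \|\gamma\|\le\|w\|,\qquad \|\Pi_X(z,w)\|\le\|w\|. \tag{2.1}$$

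**Theorem 2.1** (Nagurney and Zhang (1995), Theorem 2.5). *If $F$ is Lipschitz on $X$, then $\dot z=\Pi_X(z,F(z))$ has a unique solution $z:[0,\infty)\to X$ from each initial state in $X$. It depends continuously on the initial state, uniformly on compact time intervals.*

By monotonicity of $N_X$ and Gronwall's inequality, this is also the only solution of $\dot z\in F(z)-N_X(z)$. If $F$ is only locally Lipschitz, the solution is unique and exists as long as it stays bounded.

We call a set-valued map *regular* if it is upper semicontinuous with nonempty compact convex values. All spaces below are finite-dimensional.

**Theorem 2.2.**

1. (Kakutani (1941)) *A regular map of a nonempty compact convex set into itself has a fixed point.*
2. (Aubin and Cellina (1984), Sect. 1.12) *If $\Phi$ is regular on a compact set $K$, then every neighbourhood of its graph contains the graph of a Lipschitz function on $K$.*
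3. (Aubin and Cellina (1984), Sect. 1.4) *Let $\Phi$ be regular on a compact set $K$, and let $\xi_j:[0,T]\to K$ be uniformly Lipschitz, with uniform limit $\xi$. If the distance from $(\xi_j(t),\dot\xi_j(t))$ to the graph of $\Phi$ tends to zero for almost every $t$, then $\dot\xi\in\Phi(\xi)$ almost everywhere.*
4. (Horn (1970)) *Let $S_0\subset S_1\subset S_2$ be nonempty convex sets, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $\Psi:S_2\to S_2$ be continuous. If for some $l\ge1$ the iterates satisfy $\Psi^i(S_1)\subset S_0$ for $l\le i\le2l-1$, then $\Psi$ has a fixed point in $S_0$.*

## 3. Problem formulation

Let $V\subset\mathbb R^m$ be compact and convex. The plant is

$$\dot x=f(x,v),\qquad y=g(x),\qquad v(t)\in V, \tag{3.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $m\ge p$, and $f,g$ are locally Lipschitz. For a constant reference $r$, the error is $e=r-y$.

> **Assumption 1.** There is a Lipschitz map $\Xi:V\to\mathbb R^n$ with $f(\Xi(v),v)=0$. There are $\varepsilon_0,\lambda>0$ and $\rho\ge1$ such that, for every constant input $v\in V$, the inequality $\|x(0)-\Xi(v)\|\le\varepsilon_0$ implies
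> $$\|x(t)-\Xi(v)\|\le\rho\, \mathrm e^{-\lambda t}\|x(0)-\Xi(v)\|\qquad\forall t\ge0.$$

The steady-state map is $G=g\circ\Xi$, and the references in $Y=G(V)$ are called *feasible*. The designer does not know $G$, but knows a nonempty compact set $\mathcal M\subset\mathbb R^{p\times m}$ with the following property.

> **Assumption 2.** For all $v,v'\in V$ there is an $M\in\mathcal M$ such that $G(v')-G(v)=M(v'-v)$.

This holds for a linear plant with DC-gain in $\mathcal M$ and any constant output offset. It also holds if $\mathcal M$ is convex and $G$ is of class $C^1$ with Jacobians in $\mathcal M$. A static block $\mathcal N$, if present, is regarded as part of the plant. As usual in regulator theory, we ask for robustness: the controller must work for the closed $\eta$-neighbourhood $\mathcal M_\eta$ of $\mathcal M$, for some $\eta>0$.

We consider three kinds of controllers. The *projected PI controller* is

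$$\dot u=\Pi_V\big(u,k\phi(e)\big),\qquad v=P_V\big(u+\tau_pk\phi(e)\big), \tag{3.2}$$

where $\phi:\mathbb R^p\to\mathbb R^m$ is Lipschitz, $k>0$ and $\tau_p\ge0$.

A *state-space controller* is a system

$$\dot z\in a-N_Z(z),\qquad (a,v)\in\mathcal C(z,y), \tag{3.3}$$

where $Z\subset\mathbb R^q$ is nonempty, closed and convex, $q$ is arbitrary, and $\mathcal C$ is a regular map from $Z\times\mathbb R^p$ to $\mathbb R^q\times V$. The map $\mathcal C$ may depend on $r$ in any way. This class contains (3.2) and all continuous time-invariant controllers followed by a saturation. It also contains the Filippov regularizations of locally bounded discontinuous laws, such as conditional integration. Asymptotic stability of an equilibrium means a $\mathcal{KL}$ bound valid for all solutions.

A *causal controller* is any rule that determines a measurable input $v(t)\in V$ from the past of $y$. It may be time-varying, switching or adaptive, with unlimited memory. We only require the closed loops considered to have unique solutions on every finite time interval.

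Our negative results need only linear plants and one fixed reference $r$.

**Definition 3.1.** A *test family* for $\mathcal M_\eta$ assigns to each $M\in\mathcal M_\eta$ one plant

$$\mathbf P_M:\qquad \dot x=A_Mx+B_Mv,\qquad y=C_Mx+d,$$

with $A_M$ Hurwitz and DC-gain $M$. The disturbance $d$ is not measured. For constant $d$, the pair $(M,d)$ is *feasible* if $r=Mv'+d$ for some $v'\in V$, and *strictly feasible* if $v'$ can be taken in $\operatorname{int}V$. A *false equilibrium* is a closed-loop equilibrium with $y\ne r$ for a strictly feasible pair.

**Definition 3.2.** A causal controller *settles* on a test family if there is a continuous function $\alpha$, with $\alpha(0)=0$, such that the following holds. For every $M\in\mathcal M_\eta$, every initial plant state and every continuous disturbance with $d(t)\to d_\infty$, the input $v(t)$ converges and

$$\lim_{t\to\infty}\|e(t)\|\le\alpha\big(\operatorname{dist}(r,MV+d_\infty)\big).$$

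In words, the actuators come to rest, and the residual error is small when the reference is nearly feasible.

## 4. Solvability and closed-loop stability analysis

> **Condition (R).** We have $m=p$, every $M\in\mathcal M$ is invertible, and every matrix in $\mathcal W=\operatorname{conv}\{M^{-1}\mid M\in\mathcal M\}$ is invertible.

**Notation.** Under (R) the set $\mathcal W$ is compact, and we put

$$\sigma=\min\{\|W\omega\|\mid W\in\mathcal W,\ \|\omega\|=1\}>0,\qquad \ell=\max_{W\in\mathcal W}\|W\|.$$

Inversion is uniformly continuous near $\mathcal M$, so (R) for $\mathcal M$ implies (R) for $\mathcal M_\eta$ when $\eta$ is small.

**Lemma 4.1.** *If (R) holds, then there is a globally Lipschitz map $\phi:\mathbb R^p\to\mathbb R^p$ such that, with $\mu=\sigma/2$,*

$$\|\phi(e)\|\le\|e\|,\qquad\langle\phi(e),M^{-1}e\rangle\ge\mu\|e\|^2\qquad\forall e\in\mathbb R^p,\ M\in\mathcal M. \tag{4.1}$$

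*Proof.* Cover the unit sphere by finitely many open balls of radius $\mu/\ell$ centred at unit vectors $\omega_j$. Let $q_j$ be the point of least norm in the convex set $\mathcal W\omega_j$, and let $w_j=q_j/\|q_j\|$. Then $\langle w_j,W\omega_j\rangle\ge\|q_j\|\ge\sigma$ for all $W\in\mathcal W$. Hence $\langle w_j,W\omega\rangle\ge\mu$ for $\omega$ in the $j$-th ball.

Let $\chi_j(\omega)=\max\{0,\mu/\ell-\|\omega-\omega_j\|\}$, and for $t\ge0$, $\|\omega\|=1$ define

$$\phi(t\omega)=t\,\frac{\sum_j\chi_j(\omega)w_j}{\sum_j\chi_j(\omega)}.$$

This map satisfies (4.1). It is the homogeneous extension of a Lipschitz map on the sphere, so it is globally Lipschitz. ∎

**Theorem 4.2.** *Let $V$ be compact and convex, let (R) hold, and let $\phi$ be Lipschitz and satisfy (4.1) with some $\mu>0$. Let the plant satisfy Assumptions 1 and 2, and fix $\tau_p,R\ge0$. Then there are $\kappa,c,C>0$ with the following property.*

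*Let $k\in(0,\kappa]$ and $\delta=\operatorname{dist}(r,Y)\le R$. Choose $u_r\in V$ with $\|r-G(u_r)\|=\delta$, and put $x_r=\Xi(u_r)$. If*

$$u(0)\in V,\qquad\|x(0)-\Xi(u(0))\|\le\varepsilon_0, \tag{4.2}$$

*then the solution of (3.1), (3.2) exists for all $t\ge0$, and*

$$\|x(t)-x_r\|+\|u(t)-u_r\|\le C\mathrm e^{-ckt}\big(\|x(0)-x_r\|+\|u(0)-u_r\|\big)+C\delta. \tag{4.3}$$

*The constants depend only on $\varepsilon_0,\lambda,\rho,\tau_p,R,\mu,\ell,\operatorname{diam}V$ and on Lipschitz constants of $f,g,\Xi$ on a compact set. If $f,g$ are globally Lipschitz and Assumption 1 holds for every $\varepsilon_0$ with the same $\lambda,\rho$, then one choice of constants serves for all $x(0)\in\mathbb R^n$.*

The proof is in Appendix A. Feasible references are tracked exponentially. For infeasible ones, the asymptotic error is within a constant factor of $\operatorname{dist}(r,Y)$.

A strongly monotone $C^1$ map has its Jacobians in a compact convex set of matrices with positive definite symmetric part. Their inverses have the same property, so (R) holds and $\phi(e)=e$ satisfies (4.1). This is the situation of Lorenzetti and Weiss (2022).

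We do not claim that (3.2) comes to rest for infeasible references. A switching controller built from $\phi$ does, as we prove in Appendix C.

**Proposition 4.3.** *If $\mathcal M_\eta$ satisfies (R), then some causal controller settles on every test family for $\mathcal M_\eta$, with a linear function $\alpha$.*

The next theorem, proved in Appendix B, shows what happens when (R) fails.

**Theorem 4.4.** *Suppose that (R) fails. Let $V$ be a smooth convex body, let $\eta>0$, and fix any test family for $\mathcal M_\eta$.*

1. *There is a $c>0$, depending only on $\mathcal M,\eta,V$, such that every state-space controller with compact $Z$ has a false equilibrium with $\|e\|\ge c$. For the pair in question, $r=Mv'+d$ with $v'\in V$ and $\operatorname{dist}(v',\partial V)\ge c$.*
2. *If a state-space controller gives, for every feasible pair, a locally asymptotically stable equilibrium with $y=r$, then it also has a false equilibrium.*
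3. *No causal controller settles.*

*If $m=p$, the same holds for a suitable rotation of any convex body, for instance of a cube.*

The mechanism is as follows. For a slightly infeasible reference, the controller has a rest state with a small nonzero error. If (R) fails, the same input and error also occur for another plant, for which the reference is feasible. The controller cannot tell the two situations apart.

Our main result combines these statements.

**Theorem 4.5.** *Let $V$ be a smooth convex body, and let $\mathcal M\subset\mathbb R^{p\times m}$ be nonempty and compact. The following are equivalent.*

- **(a)** *Condition (R) holds.*
- **(b)** *There are $\eta>0$ and a Lipschitz $\phi$ with this property. For every plant satisfying Assumptions 1 and 2 with $\mathcal M_\eta$, every $\tau_p\ge0$ and all sufficiently small $k$, the loop (3.1), (3.2) has, for every $r\in Y$, an exponentially stable equilibrium with $y=r$ that attracts all the initial states (4.2).*
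- **(c)** *For some $\eta>0$ and some test family, a state-space controller gives, for every feasible pair, a globally asymptotically stable equilibrium with $y=r$.*
- **(d)** *For some $\eta>0$ and some test family, a state-space controller with compact $Z$ has no false equilibrium.*
- **(e)** *For some $\eta>0$, a causal controller settles on some test family.*

*Proof.* Assume (a), and choose $\eta$ such that $\mathcal M_\eta$ satisfies (R). Lemma 4.1 and Theorem 4.2 give (b), and Proposition 4.3 gives (e). For the test family $A_M=-I$, $B_M=I$, $C_M=M$, the constants in Theorem 4.2 are independent of $M$, $d$ and $x(0)$. Hence a single controller (3.2) gives (c) and (d).

Each of (c), (d), (e) implies (a) by Theorem 4.4. Finally, the equilibria of (3.1), (3.2) with $\tau_p=0$ do not depend on $k$, and for a test plant they all satisfy (4.2). Hence (b) implies (d). ∎

**Remark 4.6.** For $m>p$ and smooth $V$, the statements (b)–(e) always fail. Some feasible references must then be given up, for example by reducing the plant to $p$ inputs with a block $\mathcal N$.

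**Remark 4.7.** Neither smoothness nor the requirement $\eta>0$ can be dropped from Theorem 4.5.

First let $V$ be a coordinate box, let $\phi(e)=e$, and let $M$ be strictly row diagonally dominant with positive diagonal. If $e=Mw$ with $w=v'-u\ne0$ and $u,v'\in V$, then $e_iw_i>0$ at an index where $|w_i|$ is largest. So $e\notin N_V(u)$, and (d) holds. Yet sets of such matrices may violate (R), see Sect. 5.2.

Next let $V$ be a disc, $\mathcal M=\{I,-I\}$, and let $\phi$ be the rotation by $90^\circ$. If $0\ne\phi(e)\in N_V(u)$, then $e$ is tangent to the disc, so $u\pm e\notin V$. Thus (d) holds with $\eta=0$, although (R) fails.

We also note that Theorem 4.4 does not assert stability of the false equilibria.

## 5. Robustness margins under input constraints

### 5.1 Plants with two inputs

**Corollary 5.1.** *Every compact convex set of invertible $2\times2$ matrices satisfies (R).*

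*Proof.* The determinant has constant sign on the set, and the adjugate is linear in dimension two. Hence a convex combination $\sum_it_iM_i^{-1}=\operatorname{adj}\big(\sum_it_iM_i/\det M_i\big)$ is a nonzero multiple of the adjugate of a matrix in the set. ∎

So for two inputs, two outputs and convex uncertainty, Davison's rank condition is the whole answer. For example, (R) holds for

$$\mathcal M=\left\{\begin{bmatrix}a&-b\\c&d\end{bmatrix}\ \middle|\ a,b,c,d\in[1,11]\right\}.$$

No $C^1$ block $\mathcal N$ makes all the maps $M\mathcal N$ strongly monotone in a common inner product $\langle\cdot,P\,\cdot\rangle$. Otherwise, a Jacobian $K$ of $\mathcal N$ would be invertible, and $Q=K^{-\top}P$ would satisfy $\langle w,QMw\rangle>0$ for all $w\ne0$ and $M\in\mathcal M$. Let $M_1,\dots,M_4$ have $a,b,c,d$, respectively, equal to $11$, and the other parameters equal to $1$. They map

$$w_1=(1,2),\quad w_2=(2,1),\quad w_3=(-1,2),\quad w_4=(-2,1)$$

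to $(9,3)$, $(-9,3)$, $(-3,-9)$, $(-3,9)$, respectively. Thus $\sum_iM_iw_iw_i^\top=0$, so $\sum_i\langle w_i,QM_iw_i\rangle=0$, a contradiction.

### 5.2 Norm-bounded model errors

Suppose that the inverse of a nominal steady-state map has been placed before the plant, so that $G$ is the identity up to a model error. For a norm $\|\cdot\|_*$ on $\mathbb R^p$, $p\ge2$, and $0<\theta<1$, let

$$\mathcal M(\theta)=\{M\mid\|M-I\|_*\le\theta\},$$

with the induced matrix norm. By the Hahn–Banach theorem,

$$e\in\mathcal M(\theta)w\iff\|e-w\|_*\le\theta\|w\|_*. \tag{5.1}$$

So Assumption 2 says that $G-\mathrm{id}$ is $\theta$-Lipschitz in this norm. Without constraints, the reduced model $\dot u=r-G(u)$ is then contracting for every $\theta<1$, which is the setting of Simpson-Porco (2021).

For a hyperplane $H$ through the origin, let $\Lambda(H)$ be the least induced norm of a linear projection onto $H$. Let $\Lambda=\sup_H\Lambda(H)$. Bohnenblust (1938) proved that $\Lambda\le2-2/p$. For $p\ge3$, we have $\Lambda=1$ if and only if the norm comes from an inner product. This is the Blaschke–Kakutani theorem, see James (1947).

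**Theorem 5.2.** *The set $\mathcal M(\theta)$ satisfies (R) if and only if $\theta<1/\Lambda$. The margin $1/\Lambda$ is at least $p/(2p-2)$, with equality for the maximum norm. For $p\ge3$, it equals the unconstrained margin $1$ if and only if the norm comes from an inner product.*

*Proof.* Condition (R) says that $0\notin\{W^\top\nu\mid W\in\mathcal W\}$ for each $\nu\ne0$. By separation, this means that some $e$ satisfies $\langle\nu,M^{-1}e\rangle>0$ for all $M\in\mathcal M(\theta)$. As $\mathcal M(\theta)$ is connected, it is equivalent to ask for an $e$ with $M^{-1}e\notin H=\nu^\perp$ for all $M$. By (5.1), this reads

$$\theta\|w\|_*<\|w-e\|_*\qquad\forall w\in H.$$

Such an $e$ is not in $H$. If $Q$ is the projection onto $H$ along $e$, the inequality says that $\theta\|Q\xi\|_*<\|\xi\|_*$ for all $\xi\notin H$. For $0\ne\xi\in H$ this is automatic, so the inequality is equivalent to $\theta\|Q\|_*<1$.

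Thus (R) holds if and only if $\theta\Lambda(H)<1$ for every $H$. Since (R) survives a small increase of $\theta$, this is equivalent to $\theta\Lambda<1$.

For the maximum norm take $H=\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)$. Averaging a projection onto $H$ over the coordinate permutations does not increase its norm. The average is $I-\mathbf 1\mathbf 1^\top/p$, whose norm is $2-2/p$. The other claims follow from the quoted theorems. ∎

For a concrete example, let

$$M_1=\begin{bmatrix}1&0&0\\3&4&0\\3&0&4\end{bmatrix},$$

and let $M_2,M_3$ be obtained by cyclically permuting the coordinates. These matrices are strictly diagonally dominant. But $M_1^{-1}(2,2,2)=(2,-1,-1)$, so $M_1^{-1}+M_2^{-1}+M_3^{-1}$ annihilates $\mathbf 1$. Theorem 4.4 therefore applies when $V$ is, for instance, a ball.

### 5.3 Controllers that keep searching

A causal controller that is not required to settle escapes Theorem 4.4, and it may search through $V$. We show that the limiting margin $1/2$ in Theorem 5.2 is a sharp threshold for such controllers too.

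Let $V$ be the Euclidean unit ball, and consider norms with $\|w\|\le\|w\|_*\le5\|w\|$. Consider the plants

$$\dot x=-x+v,\qquad y=G(x),\qquad x(0)=0, \tag{5.2}$$

where $G-\mathrm{id}$ is $\theta$-Lipschitz on $\mathbb R^p$ in $\|\cdot\|_*$. Without the constraint, the law $v=e+\int_0^te$ gives $\dot x=r-G(x)$. The error then decays at rate $1-\theta$ in every dimension.

**Theorem 5.3.**

1. *Let $\theta<1/2$. There are $c,C>0$, depending only on $\theta$, such that for every $p$ and every norm as above, one controller (3.2) gives $\|e(t)\|\le C\mathrm e^{-ct}$ for all plants (5.2) and all feasible references.*
2. *Let $1/2<\theta<1$. There is a $c>0$ such that, for all large $p$, there are a norm as above and a reference $r$ with the following property. For every causal controller, some plant (5.2) has $r\in G(\operatorname{int}V)$ and $\|e(t)\|\ge c$ for all $t\le\mathrm e^{cp}$.*

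The proof is in Appendix D.

## 6. Conclusions

For smooth convex input constraints, robust regulation of stable plants, in each of the senses of Theorem 4.5, is decided by the convex hull of the inverse DC-gains. When the test is passed, a projected PI controller with a static error map suffices. Monotonicity is not necessary, and for three or more inputs contraction in a non-Euclidean norm is not sufficient. For a fixed polytope the test is sufficient but not necessary, and we leave the exact criterion in that case open.

## Appendix A. Proof of Theorem 4.2

Let $K$ be the closed $(\rho+1)\varepsilon_0$-neighbourhood of $\Xi(V)$. Let $L$ be a common Lipschitz constant for $f$ on $K\times V$, for $g$ on $K$, and for $\Xi,G$ on $V$. Fix $T>0$ with $\rho\,\mathrm e^{-\lambda T}=1/4$. We take $k\le1$. The letter $C$ denotes constants that depend only on $L,\lambda,\rho,\tau_p,\mu,\ell$.

Put $t_j=jT$, $u_j=u(t_j)$, and

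$$a_j=\|x(t_j)-\Xi(u_j)\|,\qquad b_j=\|u_j-u_r\|,\qquad q_j=a_j+b_j+\delta,\qquad \omega_j=a_j+kb_j+\delta.$$

Let $\bar e_j=G(u_r)-G(u_j)$. By Assumption 2, $u_r-u_j=M_j^{-1}\bar e_j$ for some $M_j\in\mathcal M$. Hence $b_j/\ell\le\|\bar e_j\|\le Lb_j$.

*Step 1: The fast variable.* Suppose that $a_j\le\varepsilon_0$. Let $\hat x$ be the plant trajectory from $x(t_j)$ with the constant input $u_j$, so that

$$\|\hat x(t)-\Xi(u_j)\|\le\rho\,\mathrm e^{-\lambda(t-t_j)}a_j.$$

Consider an interval $[t_j,t']\subset[t_j,t_{j+1}]$ on which the solution exists and $\|x-\hat x\|\le\varepsilon_0$. There $x,\hat x\in K$. Let $E$ be the maximum of $\|e\|$ on this interval.

By (2.1) and (4.1), $\|u-u_j\|\le kTE$ and $\|v-u_j\|\le k(T+\tau_p)E$. Gronwall's inequality gives $\|x-\hat x\|\le CkE$. Since $e-\bar e_j=r-G(u_r)+g(\Xi(u_j))-g(x)$, we have

$$\|e-\bar e_j\|\le\delta+L\rho a_j+CkE.$$

For small $k$ this gives $E\le Cq_j$, and therefore

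$$\|u-u_j\|+\|x-\hat x\|\le Ckq_j,\qquad\|e-\bar e_j\|\le C\omega_j. \tag{A.1}$$

We require, for the constants $C$ in (A.1) and (A.3), that

$$Ck(\varepsilon_0+\operatorname{diam}V+R)\le\varepsilon_0/2. \tag{A.2}$$

Then $\|x-\hat x\|\le\varepsilon_0/2$ on the interval. By continuation, the solution exists and (A.1) holds on all of $[t_j,t_{j+1}]$. At $t_{j+1}$ we get

$$a_{j+1}\le a_j/4+Ckq_j\le\varepsilon_0. \tag{A.3}$$

By (4.2) and induction, these estimates hold for every $j$.

*Step 2: The slow variable.* On $[t_j,t_{j+1}]$, (A.1) gives $u_r-u=M_j^{-1}e+\zeta$ with $\|\zeta\|\le C\omega_j$. Using (2.1), $u_r\in V$ and (4.1), we obtain almost everywhere

$$\frac{\mathrm d}{\mathrm dt}\|u-u_r\|^2\le-2k\langle\phi(e),u_r-u\rangle\le-2k\mu\|e\|^2+Ck\|e\|\omega_j\le-k\mu\|e\|^2+Ck\omega_j^2.$$

Moreover $b_j\le\ell\|e\|+C\omega_j$, so $\|e\|^2\ge b_j^2/(2\ell^2)-C\omega_j^2$. With $c=\mu/(8\ell^2)$, integration yields

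$$b_{j+1}^2\le(1-4cTk)b_j^2+Ck\omega_j^2. \tag{A.4}$$

*Step 3: The closed loop.* For small $k$, (A.3) gives $a_{j+1}^2\le a_j^2/2+Ck^2(b_j^2+\delta^2)$. Put $Q_j=a_j^2+b_j^2$ and add (A.4). For small $k$,

$$Q_{j+1}\le(\tfrac12+Ck)a_j^2+(1-4cTk+Ck^2)b_j^2+Ck\delta^2\le(1-2cTk)Q_j+Ck\delta^2.$$

Hence $\sqrt{Q_j}\le\mathrm e^{-ckt_j}\sqrt{Q_0}+C\delta$. On $[t_j,t_{j+1}]$ the left side of (4.3) is at most $Cq_j$, by (A.1). Also $\sqrt{Q_0}\le C(\|x(0)-x_r\|+\|u(0)-u_r\|)$. This proves (4.3).

If $L$ is a global Lipschitz constant, then $\varepsilon_0$ enters only through (A.2). That inequality, once true for $\varepsilon_0=1$, holds for every larger $\varepsilon_0$. This proves the last claim. ∎

## Appendix B. Proof of Theorem 4.4

We need a version of the persistence of stable equilibria for constrained inclusions.

**Lemma B.1.** *Let $X$ be closed and convex, and let $\Phi$ be regular on $X\times[0,1]$. Suppose that $\xi_0$ is a locally asymptotically stable equilibrium of $\dot\xi\in\Phi(\xi,0)-N_X(\xi)$. Then for every $\varrho>0$ and all small $s$, there is a $\xi\in X$ with $\|\xi-\xi_0\|\le\varrho$ and $\Phi(\xi,s)\cap N_X(\xi)\ne\emptyset$.*

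*Proof.* Write $X_a=\{\xi\in X\mid\|\xi-\xi_0\|\le a\}$. Choose $b\in(0,\varrho)$ and $T>0$ such that the solutions from $X_b$ stay in $X_{\varrho/2}$, and lie in $X_{b/3}$ for $t\ge T$.

Suppose that the claim fails along $s_j\to0$. The graph of $\Phi(\cdot,s_j)$ over $X_\varrho$ is compact, and it is disjoint from the closed graph of $N_X$. By Theorem 2.2(2), there is a Lipschitz $F_j$ on $X_\varrho$ whose graph is within $1/j$ of the former, and such that $F_j(\xi)\notin N_X(\xi)$ for all $\xi\in X_\varrho$. The functions $F_j$ have a common bound $B$. Let $S_j(t)$ be the semiflow of $\dot\xi=\Pi_{X_\varrho}(\xi,F_j(\xi))$ on $X_\varrho$.

Take any sequence of trajectories of $S_j$, $j\to\infty$, starting in $X_b$. By (2.1), the Arzelà–Ascoli theorem and Theorem 2.2(3), a subsequence converges uniformly on $[0,2T]$ to a solution of

$$\dot\xi\in\Phi(\xi,0)-\{\gamma\in N_{X_\varrho}(\xi)\mid\|\gamma\|\le B\}.$$

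Since $N_{X_\varrho}(\xi)=N_X(\xi)$ when $\|\xi-\xi_0\|<\varrho$, this limit solves the original inclusion and stays in $X_{\varrho/2}$. Consequently, for some large $j$,

$$S_j(t)X_b\subset X_{b/2}\qquad\forall t\in[T,2T].$$

For each $l\ge1$, apply Theorem 2.2(4) to $S_j(T/l)$, with the sets $X_{b/2}$, $\{\xi\in X\mid\|\xi-\xi_0\|<b\}$ and $X_\varrho$. We get a fixed point in $X_{b/2}$. A limit point $\xi$ of these, as $l\to\infty$, is fixed by every $S_j(t)$. So $F_j(\xi)\in N_X(\xi)$, a contradiction. ∎

*Step 1: A direction that the error does not reveal.* We find $M_0\in\mathcal M_\eta$ of rank $p$ and a unit vector $h\in\mathbb R^p$ such that $\nu=M_0^\top h$ has the following property:

$$\text{for each }e\ne0\text{ there are }M\in\mathcal M_\eta\text{ of rank }p\text{ and }w\text{ with }Mw=e,\ \ \langle\nu,w\rangle<0. \tag{B.1}$$

We use a perturbation. Let $\nu\ne0$, let $M\in\mathcal M_{\eta/2}$ have rank $p$, and let $w\ne0$ satisfy $\langle\nu,w\rangle\le0$. For small $t>0$ put

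$$w'=w-t\nu,\qquad M'=M+t\,M\nu\,w'^\top/\|w'\|^2. \tag{B.2}$$

Then $M'\in\mathcal M_\eta$ has rank $p$, $M'w'=Mw$ and $\langle\nu,w'\rangle<0$.

If $m>p$, take any $M_0\in\mathcal M_{\eta/2}$ of rank $p$ and any unit $h$. Apply (B.2) to $M_0$ and a nonzero $w\in\ker M_0$. Then $M'w'=0$, and adding a large multiple of $w'$ to any preimage of $e$ under $M'$ gives (B.1).

If $m=p$, there are invertible $M_1,\dots,M_l\in\mathcal M_{\eta/2}$ with a singular convex combination $W=\sum_it_iM_i^{-1}$. When all matrices in $\mathcal M$ are invertible, this is the failure of (R). Otherwise, take two matrices near a singular one, with determinants of opposite signs.

Choose $\nu\ne0$ with $W^\top\nu=0$, put $M_0=M_1$, and scale $\nu$ so that $h=M_0^{-\top}\nu$ is a unit vector. For $e\ne0$ we have $\sum_it_i\langle\nu,M_i^{-1}e\rangle=0$. So some $w=M_i^{-1}e$ has $\langle\nu,w\rangle\le0$, and (B.2) gives (B.1).

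*Step 2: Small errors are consistent with feasibility.* Let $v_0$ maximize $\langle\nu,\cdot\rangle$ on $V$, and let $F=\{v\in V\mid M_0v=M_0v_0\}$. Every point of $F$ is a maximizer, so by smoothness $\nu$ is the only outward normal direction there.

This is our only use of smoothness. If $m=p$, then $F=\{v_0\}$. Any convex body has a boundary point with a unique normal, for instance one touched by an inscribed ball. Rotating this normal to the direction of $\nu$ gives the last sentence of the theorem.

We claim that there is an $\varepsilon>0$ such that

$$\begin{gathered}v\in V,\quad\|M_0(v-v_0)\|\le2\varepsilon,\quad0<\|e\|\le\varepsilon\\ \Longrightarrow\quad e=M(v'-v)\ \text{ for some }M\in\mathcal M_\eta\text{ of rank }p\text{ and }v'\in\operatorname{int}V.\end{gathered} \tag{B.3}$$

Fix $v_1\in F$ and a unit vector $\omega_1$, and take $M,w$ from (B.1) with $Mw=\omega_1$. The ray $v_1+tw$, $t>0$, meets $\operatorname{int}V$. Otherwise, separation would give an outward normal $\nu'$ at $v_1$ with $\langle\nu',w\rangle\ge0$. Fix $t_1>0$ with $v_1+t_1w\in\operatorname{int}V$, and let $M^+$ be a right inverse of $M$. For $(v,\omega)$ near $(v_1,\omega_1)$ with $v\in V$, the point

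$$v'=v+t\big(w+M^+(\omega-\omega_1)\big)$$

lies in $\operatorname{int}V$ for $t=t_1$. By convexity, the same holds for all $t\in(0,t_1]$. Also $M(v'-v)=t\omega$.

Finitely many such neighbourhoods cover the product of $F$ and the unit sphere. The compact sets $\{v\in V\mid\|M_0(v-v_0)\|\le2\varepsilon\}$ decrease to $F$ as $\varepsilon\to0$, so (B.3) follows.

*Step 3: A path of disturbances.* Fix $v_c\in\operatorname{int}V$, and put

$$v_s=v_0+s(v_0-v_c),\qquad d_s=r-M_0v_s,\qquad E(v,s)=M_0(v_s-v).$$

Thus $E(v,s)$ is the steady-state error for the pair $(M_0,d_s)$ and the input $v$. With $\beta=\langle\nu,v_0-v_c\rangle>0$,

$$\|E(v,s)\|\ge\langle\nu,v_s-v\rangle\ge s\beta\qquad\forall v\in V,\ s\ge0. \tag{B.4}$$

Fix $s_0\in(0,1)$ with $s_0\|M_0(v_0-v_c)\|\le\varepsilon$, and put $\varepsilon_1=s_0\beta\le\varepsilon$. If $|s|\le s_0$ and $e=E(v,s)$ satisfies $0<\|e\|\le\varepsilon$, then (B.3) applies to $(v,e)$.

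For a state-space controller, call $(v,e)$ a *rest pair* if $(a,v)\in\mathcal C(z,r-e)$ for some $z\in Z$ and $a\in N_Z(z)$. Suppose that a rest pair satisfies $0\ne e=M(v'-v)$, with $M\in\mathcal M_\eta$ and $v'\in\operatorname{int}V$. With $d=r-Mv'$, the steady-state output of $\mathbf P_M$ for the input $v$ is $r-e$. So the strictly feasible pair $(M,d)$ has a false equilibrium.

*Step 4: Proof of (1).* Let $J=[-s_0,s_0]$. Let $D$ be a closed ball containing the first components of all $\mathcal C(z,r-E(v,s))$, for $(z,v,s)\in Z\times V\times J$. The map

$$(z,a,v,s)\mapsto\{P_Z(z+a)\}\times\mathcal C\big(z,r-E(v,s)\big)\times\big\{P_J\big(s+\varepsilon_1-\|E(v,s)\|\big)\big\}$$

is a regular map of $Z\times D\times V\times J$ into itself. By Theorem 2.2(1) it has a fixed point. With $e=E(v,s)$, the pair $(v,e)$ is then a rest pair. There are three cases.

- If $\|e\|<\varepsilon_1$, then $s=s_0$. This contradicts (B.4).
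- If $\|e\|>\varepsilon_1$, then $s=-s_0$. We obtain a false equilibrium with $M=M_0$ and $v'=v_{-s_0}\in\operatorname{int}V$.
- If $\|e\|=\varepsilon_1$, then (B.3) gives a false equilibrium.

In the last case, $(v,e)$ lies in the compact set defined by $v\in V$, $\|M_0(v-v_0)\|\le2\varepsilon$ and $\|e\|=\varepsilon_1$. This set does not depend on the controller. Near each of its points we can keep $M$ fixed and choose $v'$ continuously, using $M^+$. Hence $\operatorname{dist}(v',\partial V)$ has a uniform positive lower bound, which proves (1).

*Step 5: Proof of (2).* The pair $(M_0,d_0)$ is feasible, so it has a locally asymptotically stable equilibrium with $y=r$. Apply Lemma B.1 with $X=\mathbb R^n\times Z$ and

$$\Phi\big((x,z),s\big)=\{(A_{M_0}x+B_{M_0}v,\ a)\mid(a,v)\in\mathcal C(z,C_{M_0}x+d_s)\}.$$

For small $s>0$ we get a nearby equilibrium for $(M_0,d_s)$. It gives a rest pair $(v,e)$ with $e=E(v,s)$ and $\|e\|\le\varepsilon$. By (B.4), $e\ne0$. So (B.3) gives a false equilibrium.

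*Step 6: Proof of (3).* Suppose that a causal controller settles. Connect it to $\mathbf P_{M_0}$ with the constant disturbance $d_s$, and let $v(t),y(t)$ be the resulting signals. The limits of the input and the error satisfy $e_\infty=E(v_\infty,s)$. Since $\operatorname{dist}(r,M_0V+d_s)\to0$ as $s\to0$, Definition 3.2 and (B.4) give $0<\|e_\infty\|\le\varepsilon$ for small $s>0$. By (B.3), $e_\infty=M(v'-v_\infty)$ with $M\in\mathcal M_\eta$ and $v'\in\operatorname{int}V$.

Let $x_M(t)$ be a response of $\mathbf P_M$ to the same input $v(t)$, and put $d(t)=y(t)-C_Mx_M(t)$. With this disturbance, the same signals $v(t),y(t)$ solve the closed loop with $\mathbf P_M$. Moreover

$$d(t)\to r-e_\infty-Mv_\infty=r-Mv'.$$

The limiting pair is feasible, so Definition 3.2 forces $e_\infty=0$, a contradiction. ∎

## Appendix C. Proof of Proposition 4.3

Take $\phi,\mu,\ell$ for $\mathcal M_\eta$, and put $\Gamma=2\ell(1+2\ell/\mu)$. We say that $(v,e)$ *passes the test* if

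$$\max_{v'\in V}\langle\phi(e),v'-v\rangle\le\tfrac\mu2\|e\|^2. \tag{C.1}$$

The controller starts from any $u_1\in V$ and works in stages $j=1,2,\dots$. In stage $j$ it holds the input constant on blocks of length $j$, and it reads the error at the end of each block.

1. It applies $u_j$ for one block, reads $e_j$, and sets $u_{j+1}=P_V(u_j+\mu\phi(e_j))$.
2. It then goes through a finite $1/j$-dense subset of $\{v\in V\mid\|v-u_j\|\le\Gamma\|e_j\|\}$. It holds each point $v$, block after block, until a reading fails the test.

Fix a plant, an initial state and a convergent disturbance. Let $F(v)=r-Mv-d_\infty$, and let $\delta=\min_V\|F\|$ be attained at $u_r$. The plant is stable and its input is bounded. Hence a reading in stage $j$ with input $v$ differs from $F(v)$ by at most some $\epsilon_j$, where $\epsilon_j\to0$.

We have $u_r-v=M^{-1}(F(v)-F(u_r))$. Taking $v'=u_r$ in (C.1) and using (4.1), we see that

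$$(v,F(v))\text{ passes the test}\quad\Longrightarrow\quad\|F(v)\|\le2\ell\delta/\mu. \tag{C.2}$$

If some $v$ is held forever, the readings tend to $F(v)$. Then $(v,F(v))$ passes the test, and (C.2) gives the claim. So suppose that there are infinitely many stages.

First let $\delta=0$, and put $b_j=\|u_j-u_r\|$. Since $P_V$ is nonexpansive, (4.1) gives

$$b_{j+1}^2\le b_j^2-\mu^2\|e_j\|^2+2\mu\ell\epsilon_j\|e_j\|\le b_j^2-\tfrac12\mu^2\|e_j\|^2+2\ell^2\epsilon_j^2.$$

Also $\|e_j\|^2\ge b_j^2/(2\ell^2)-\epsilon_j^2$. Hence $b_j\to0$ and $e_j\to0$. Therefore $v(t)\to u_r$ and $e(t)\to0$, as required.

Now let $\delta>0$. By Theorem 2.2(1) there is a $\bar v\in V$ with $\bar v=P_V(\bar v+\phi(F(\bar v)))$. At $(\bar v,F(\bar v))$ the left side of (C.1) is zero and the right side is positive. So all nearby pairs pass the test. By (C.2) and $\|F(u_j)\|\ge\delta$, for large $j$,

$$\|\bar v-u_j\|\le\ell(1+2\ell/\mu)\|F(u_j)\|\le\Gamma\|e_j\|.$$

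Thus stage $j$ tries a point within $1/j$ of $\bar v$. For large $j$ this point is held forever, a contradiction. ∎

## Appendix D. Proof of Theorem 5.3

*Proof of (1).* For $M\in\mathcal M(\theta)$ we have $\|M^{-1}-I\|_*\le\theta/(1-\theta)\le2\theta$, and the same bound holds on $\mathcal W$. Hence $\sigma\ge(1-2\theta)/5$ and $\ell\le10$. The plants (5.2) have $\lambda=\rho=1$ and global Lipschitz constants at most $10$. Lemma 4.1 and Theorem 4.2 give the claim, since their constants do not otherwise involve $p$.

*Proof of (2). Step 1: The parameters.* Fix $\beta\in(1/2,\theta)$. Choose $h>0$ so small that, with $\varepsilon=(\beta-\frac12)h$,

$$(1-\varepsilon)^2+4\beta^2h^2<1.$$

Choose $\zeta>0$ with $\zeta\le\varepsilon^2/8$ and $\beta(1+2\zeta)\le\theta$. These numbers depend only on $\theta$.

Let $\nu$ be the last coordinate vector, and let $J=\lfloor\mathrm e^{\zeta^2(p-1)/4}\rfloor$. There are unit vectors $a_1,\dots,a_J\in\nu^\perp$ with $|\langle a_i,a_j\rangle|\le\zeta$ for $i\ne j$. Indeed, take their first $p-1$ entries to be independent random signs divided by $\sqrt{p-1}$. By Hoeffding's inequality, each of the fewer than $J^2/2$ pairs fails with probability at most $2\mathrm e^{-\zeta^2(p-1)/2}$.

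*Step 2: The plants.* Put $w_i=\nu+a_i$, $b_i=\beta(\nu-2a_i)$, $r=(1+h/2)\nu$, and

$$\|w\|_*=\max\Big\{\|w\|,\ 3\max_j|\langle w_j,w\rangle|\Big\},\qquad G_i(x)=x+b_i\max\{0,\langle w_i,x\rangle-1-\varepsilon\}.$$

Then $\|w\|\le\|w\|_*\le3\sqrt2\,\|w\|$. We have $\|b_i\|=\sqrt5\,\beta$ and $|\langle w_j,b_i\rangle|\le\theta$ for all $i,j$. So $\|b_i\|_*\le3\theta$, and $G_i-\mathrm{id}$ is $\theta$-Lipschitz in $\|\cdot\|_*$.

The point $v_i=(1-\varepsilon)\nu+2\beta ha_i$ lies in $\operatorname{int}V$, and $\langle w_i,v_i\rangle-1-\varepsilon=h$. Hence $G_i(v_i)=v_i+hb_i=r$. On the other hand, $G_i(x)=x$ whenever $x\in V$ and $\langle a_i,x\rangle\le\varepsilon$.

*Step 3: Counting.* Let $x\in V$, and suppose that $N$ indices satisfy $\langle a_i,x\rangle>\varepsilon/2$. Summing over them gives $N^2\varepsilon^2/4\le N+N^2\zeta$, so $N\le8/\varepsilon^2$.

Run the controller on the plant (5.2) with $G=\mathrm{id}$, over $[0,T]$. Then $x(t)\in V$ and $\|\dot x\|\le2$. Sampling at intervals of length $\varepsilon/4$, we see that at most $(1+4T/\varepsilon)\,8/\varepsilon^2$ indices satisfy $\langle a_i,x(t)\rangle>\varepsilon$ for some $t\le T$.

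For $T=\mathrm e^{cp}$, with $c=\min\{\zeta^2/8,h/2\}$ and $p$ large, this number is less than $J$. For any remaining index $i$, the same signals solve the closed loop with $G_i$ on $[0,T]$. There $y=x\in V$, so $\|e\|\ge h/2\ge c$. ∎
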